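# Amplification by Shuffling Takes Fewer Rounds than Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle, Bell and Gascón proposed obtaining the privacy of the shuffle model, with a single untrusted server, from a primitive cheaper than a shuffle. Their alternating shuffler costs $O(\sqrt n)$ communication per client and amplifies less than a uniform shuffle.

We give an information-theoretically secure protocol with $\mathrm{polylog}(n)$ communication per client and $O(\log\log n)$ rounds whose output is statistically indistinguishable from a uniform shuffle of the randomized messages. It works for every $\epsilon_0$-LDP randomizer with $\epsilon_0=O((\log\log n)^2)$ and polylogarithmic formula size. The previous unconditional bound at this communication was $O(\log n)$ rounds.

We also show that shuffling itself is exponentially slower for *arithmetic* protocols, a class containing idealized mix networks, linear sketches and sorting on secret shares. With $r$ rounds they need per-client communication $\Omega(n^{1/(2r-1)})$, and this exponent is optimal. With polylogarithmic communication they need $\Omega(\log n/\log\log n)$ rounds, even for differentially oblivious shuffling and even with trusted setup.

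## 1 Introduction

In the shuffle model of differential privacy (DP), each of $n$ clients randomizes its input, and the analyzer receives the resulting messages in random order [Bit+17, CSUZZ19, EFM+19]. Hiding the order improves the privacy of the randomizer by a factor of about $\sqrt n$ [FMT21]. When there is one powerful server and many weak clients, the clients must hide the order themselves. The main costs are then the communication of the busiest client and the number of rounds.

Known protocols trade one cost against the other. Bell et al. [BBGLR20] use constantly many rounds and linear communication per client. Movahedi, Saia and Zamani [MSZ15] use polylogarithmic communication and $O(\log n)$ rounds.

One may hope to do better by asking for less than a uniform shuffle. Gordon et al. [GKLX22] introduced differentially oblivious (DO) shuffling for this purpose, against an adversary that does not see who talks to whom. Balle, Bell and Gascón [BBG23] let the adversary see all traffic. They showed that permuting the rows and then the columns of a $\sqrt n\times\sqrt n$ array amplifies privacy, although it is not DO.

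Their work raises a basic question: *is amplification substantially cheaper than shuffling?* For networks of small shufflers it is not. After $r$ layers of shufflers with $k$ inputs, a message can be in only $k^r$ places, so hiding it among $n^{\Omega(1)}$ others takes $\Omega(\log n/\log k)$ layers.

We show that the answer changes once the server performs linear algebra on masked data. The server can then help to apply a secret *shift* to a block of any size in constantly many rounds. Shifts carry little entropy, yet after a local mixing step $O(\log\log n)$ layers of them suffice to make locally private messages look uniformly shuffled. We complement this with a lower bound showing that no use of field arithmetic gives a comparable speed-up for shuffling.

Section 2 fixes the model and Section 3 summarizes the results. Section 4 states the mixing theorem and the lower bounds, and Section 5 gives the protocol. Proofs are in the appendices.

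## 2 Setup

### 2.1 Preliminaries

Logarithms are natural unless a base is shown, and $n\ge4$. We write $\sigma\ge1$ for the statistical security parameter and put $\ell=\lceil\sigma+\log_2 n\rceil$.

**Differential privacy.** We write $A\simeq_{\epsilon,\delta}B$ if $\Pr[A\in E]\le e^\epsilon\Pr[B\in E]+\delta$ for every event $E$, and likewise with $A$ and $B$ exchanged. A randomizer $R:X\to Y$ between finite sets is $\epsilon_0$-LDP if $R(x)\simeq_{\epsilon_0,0}R(x')$ for all $x,x'$.

A protocol is $(\epsilon,\delta)$-DP if the adversary's views satisfy $\simeq_{\epsilon,\delta}$ on inputs that differ in one client. It is $(\epsilon,\delta)$-DO if they do so on inputs that differ by a transposition.

For $\epsilon_0\le\log(n/(16\log(2/\delta)))$, uniformly shuffling $n$ outputs of $R$ is $(\epsilon,\delta)$-DP with [FMT21]
$$\epsilon=O\Big((1-e^{-\epsilon_0})\sqrt{e^{\epsilon_0}\log(1/\delta)/n}\Big).\tag{1}$$
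This rate is called *strong* amplification in [BBG23].

### 2.2 Setting & Threat Model

**Functionality.** Client $i$ holds a bit string $x_i$. The functionality $\mathcal F_R$ gives the server
$$\big(R(x_{\pi(1)}),\dots,R(x_{\pi(n)})\big)$$
for a uniform permutation $\pi$, and gives the clients nothing. A missing input is replaced by a default value. This is the analyzer's view in the single-message shuffle model. In contrast, the *shuffling* functionality uniformly permutes arbitrary messages supplied by the clients.

**Threat model.** As in [BBG23], clients have private authenticated channels relayed by the server, and the traffic pattern is visible. The server is semi-honest. It may collude with a fixed set of at most $\gamma n$ malicious clients, where $\gamma<1/3$ is a constant. Dropouts count as members of this set. The adversary is computationally unbounded.

**Arithmetic protocols.** Our lower bounds concern protocols that move messages by field operations. Client $i$ holds a message $y_i$ in a finite field $\mathbb F$. In each of $r$ rounds the clients send field elements to the server, and the server replies. Each client sends at most $c$ elements and receives at most $c$ elements in total. We call $c$ the *cost*.

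Every element sent or output is a polynomial, of any degree, in its sender's input and previously received elements. The polynomials are handed out privately by a trusted randomized *controller*. The controller sees all messages and its communication is free. The server's view $V$ consists of its own polynomials and the elements it receives.

We require that in every execution the polynomials compose, as formal expressions in $y$, to a permutation $z_{\pi(i)}=y_i$. The vector $z$ is the server's output.

The controller accounts for masks, correlated randomness, secret coefficients and comparisons. The model therefore contains sorting networks on secret shares and secure aggregation of linear sketches. It also contains mix networks, including the protocols of [BBG23], once ciphertexts are idealized as one-time-padded field elements. A failure probability $\delta'$ can be absorbed by having the controller order messages sent in the clear whenever it foresees a failure. This adds at most $(1+e^\epsilon)\delta'$ to $\delta$.

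## 3 Overview of Contributions

**Amplification in few rounds.** Our main result is the following.

**Theorem 1.** *Let $\ell\le k\le n$. Let $R$ be an $\epsilon_0$-LDP randomizer computed from its input and fair coins by Boolean formulas of total size at most $k$. Then $\mathcal F_R$ can be securely computed, with statistical error $2^{-\sigma}$, using $\mathrm{poly}(k)$ communication and computation per client and*
$$O\Big(1+\frac{\epsilon_0}{\log k}+\log\frac{\log n}{\log k}+\frac{\sigma}{\log n}\Big)$$
*rounds.*

For $k=\mathrm{polylog}(n)$, $\epsilon_0=O((\log\log n)^2)$ and $\sigma=O(\log n\log\log n)$, this is $O(\log\log n)$ rounds. For constant $\epsilon_0$ and $\sigma=O(\log n)$, a large constant number $r$ of rounds gives communication $n^{2^{-\Omega(r)}}$.

Every $(\epsilon,\delta)$ guarantee for the uniformly shuffled randomizer transfers to the protocol, with $\delta$ increased by $(1+e^\epsilon)2^{-\sigma}$. This includes (1) and any numerical accountant. Colluding clients do not weaken the guarantee, because they never learn their own noise.

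**Why shifts suffice.** The intuition is as follows. Suppose the current order reveals about $\rho$ bits per message about the inputs. In a random block of size $B\ll1/\rho$, the adversary has too little information to detect a secret shift. Such a shift should therefore reduce $\rho$ to about $\rho/B$. Taking $B=\rho^{-\Omega(1)}$ multiplies $\log(1/\rho)$ by a constant at each step. Our proof makes this precise by showing that each block size damps one range of representations of $S_n$.

**Shuffling needs many rounds.** Once the server's view is fixed, the chain rule expresses the permutation matrix as a polynomial of degree at most $r$ in the clients' Jacobians. Few permutations can have this form. It follows that DO shuffling needs $\Omega(\log n/\log c)$ arithmetic rounds (Theorem 4).

The same count explains two features of Theorem 1. The noise must be hidden from colluding clients (Theorem 6), and the term $\epsilon_0/\log k$ cannot be removed (Theorem 7).

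### 3.1 Related Work

| Protocol | Output | Per-client communication | Rounds | Security |
|---|---|---|---|---|
| [BBGLR20] | shuffle | $O(n\log n)$ | $O(1)$ | computational |
| [BBG23] | alternating shuffle | $O(\sqrt n)$ | $O(\sigma)$ | computational |
| [BBG23] with [Hås06] | shuffle | $O(\sqrt n)$ | $O(\sigma+\sigma^2/\log n)$ | computational |
| [ANOS22] | shuffle | $\mathrm{polylog}(n)$ | $\mathrm{polylog}(n)$ | computational, malicious server |
| [MSZ15] | shuffle | $\mathrm{polylog}(n)$ | $O(\log n)$ | unconditional |
| Theorem 1 | $\mathcal F_R$ | $\mathrm{polylog}(n)$ | $O(\log\log n)$ | unconditional |

*Table 1: The last row uses the parameters stated after Theorem 1.*

Sharper analyses of switching networks, such as the recent $\Theta(\log n)$ mixing time for the Thorp shuffle [OAI26], remain subject to the $k^r$ obstruction from Section 1.

Two other routes to few rounds should be mentioned. When $|Y|$ is small, secure aggregation of a histogram computes $\mathcal F_R$ in constantly many rounds. Theorem 1 matters for large message spaces, as in local hashing or vector randomizers. With a pseudorandom generator, committees can also garble a sorting network in constantly many rounds, following [BMR90]. That approach is neither unconditional nor arithmetic, and our lower bounds do not apply to it.

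We use several existing ideas.

- Rotating hidden data through the Fourier transform appears in de Hoogh et al. [HSSV09].
- The schedule of $\log\log n$ scales is analogous to those in the pseudorandom generators of [CRSW11, GKM15].
- The permanent estimate in Lemma 11 follows the method of Han and Niles-Weed [HN24].
- Lemma 3 applies the dimension argument of [SS97, RBG01] to Jacobians. Derivatives were used for communication lower bounds by Abelson [Abe80], and arithmetic models of cryptography are studied in [AAB15].

## 4 Properties of Shuffling with Few Rounds

### 4.1 The Shift Cascade Matches a Uniform Shuffle

A *layer* is specified by a subgroup $G\le S_n$. It draws a public uniform $U\in S_n$ and a secret uniform $g\in G$, and applies $U^{-1}gU$ to the list of messages. Different layers are independent. We use two kinds.

- In a *block layer*, the positions are divided into blocks with sizes in $[m,2m)$, and $G$ permutes each block arbitrarily.
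- In a *shift layer* of width $B=2^b$, there are $\lfloor n/B\rfloor$ blocks, each indexed by $\{0,1\}^b$. Each block undergoes its own translation $a\mapsto a\oplus v$. The remaining positions are fixed.

Let $C$ be a sufficiently large absolute constant, and put
$$q=e^{\epsilon_0},\qquad m=\lceil Cqk\rceil^{12},\qquad \eta=m^{-1/3},\qquad p_0=10\sqrt\eta .$$

> **The shift cascade.** If $n<m$, shuffle all messages as one block. Otherwise apply:
>
> 1. two block layers;
> 2. for each $B$ of the form $2^{2^t}$ with $p_0^{-1/4}<B\le\sqrt n$, 24 shift layers of width $B$;
> 3. $\lceil8\ell/\log_2B_*\rceil$ shift layers of width $B_*$, the largest power of two not exceeding $n^{1/4}$.

The number of layers is $O(1+\log(\log n/\log k)+\sigma/\log n)$.

**Theorem 2.** *Let $\ell\le k\le n$, let $R$ be any $\epsilon_0$-LDP randomizer, and fix any inputs $x$. Let $\mathbf U$ denote the public permutations of the cascade, and $Z$ its output on $R(x_1),\dots,R(x_n)$. Then $(\mathbf U,Z)$ is within total variation distance $2^{-\ell}$ of $(\mathbf U,\mathcal F_R(x))$, where the last two components are independent.*

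The proof conditions on the multiset of messages and studies the law of their order. Local privacy bounds the weight of this law on each level of representations of $S_n$, and the first block layer bounds its total weight. The second block layer then removes the levels $j\ge p_0n$. Shifts of width $B$ remove those with $B^{-4}<j/n\le B^{-2}$.

### 4.2 Fast Arithmetic Protocols Are Not DO

For an arithmetic protocol with $r$ rounds and cost $c$, define
$$M(s)=c^{2r-1}(6n/s)^{r-1}.$$

**Lemma 3.** *Fix a view $V$ and a set $S$ of $s\ge1$ clients. Over all executions with view $V$, the restriction $\pi|_S$ takes at most $M(s)^s$ values. In particular, $H(y_S\mid V)\le s\log M(s)$ for every distribution of the messages.*

**Theorem 4.** *If $|\mathbb F|\ge n$, every $(\epsilon,\delta)$-DO arithmetic protocol satisfies*
$$6^{r-1}c^{2r-1}\ge e^{-2}\,(e^{-\epsilon}n)^{1-\delta}.$$

No client is corrupted here. For constant $\epsilon$ and constant $\delta<1$, polylogarithmic cost forces $r=\Omega(\log n/\log\log n)$. For constant $\epsilon$ and $\delta\le1/\log n$, we get $c=\Omega(n^{1/(2r-1)})$. This exponent is optimal for every $r$.

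**Proposition 5.** *For every $r\ge1$ there is an $r$-round arithmetic protocol for uniform shuffling with statistical error $2^{-\sigma}$ and cost $O(r\ell\,n^{1/(2r-1)})$.*

### 4.3 Fast Amplification Needs Hidden Noise

Ordinarily each client runs $R$ itself and passes only $y_i=R(x_i)$ to the shuffling protocol. A colluding client can then tell the server its message. This alone removes the advantage of amplification over shuffling.

**Theorem 6.** *For every $\epsilon_0>0$ there is an $\epsilon_0$-LDP randomizer with $2n^3$ possible messages and the following property. Let its messages be passed to an arithmetic protocol, and let $1\le s\le n$. Suppose that for every set $S$ of fewer than $s$ clients, $(V,y_S)$ is $(\epsilon,\delta)$-DP for the clients outside $S$. Then*
$$\epsilon+\delta\ge\frac{\tanh(\epsilon_0/2)}{3\sqrt{M(s)}}.$$

Take $\epsilon_0$ constant, $s=\Omega(n)$ and $c=\mathrm{polylog}(n)$. Reaching $\epsilon+\delta\le n^{-\Omega(1)}$ then takes $\Omega(\log n/\log\log n)$ rounds. Our protocol avoids this bound by evaluating $R$ on secret shares.

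Even with hidden noise, the round complexity must grow with $\epsilon_0$.

**Theorem 7.** *Let $2\le d\le n$. Let $R$ output its input $x\in[d]$ with probability $1/2$, and a uniform element of $[d]$ otherwise, so that $\epsilon_0=\log(d+1)$. Suppose an arithmetic protocol is applied to the messages $R(x_i)$, and for every $x$ its view is simulated from $\mathcal F_R(x)$ with error at most $1/4$. Then $6^{r-1}c^{2r-1}\ge d^{1/4}/16$.*

## 5 Implementation of the Shift Cascade

### 5.1 Components

We work over a prime field whose elements have $\Theta(k)$ bits, large enough to encode the messages and to support Shamir sharing in a committee.

**Committees as nodes.** The server places the clients on a cycle in random order. The $n$ windows of $L=\min\{n,O(\ell)\}$ consecutive clients are the committees, so each client belongs to $L$ of them. By Hoeffding's inequality, except with probability $2^{-\ell}$, every committee has fewer than $L/3$ corrupted members. The semi-honest server provides broadcast.

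We use the following standard facts [BGW88, AL17, IK02]; see [DKMSZ17] for their use with many committees. Such a committee can emulate, with perfect security and guaranteed output, an incorruptible *node* that stores field elements. A node can:

- accept an input from a client or a constant from the server;
- sample a secret uniform bit or field element;
- pass a stored value to another node, or open it to the server;
- evaluate a Boolean or arithmetic formula of size $\mathrm{poly}(k)$ on stored values.

Each operation takes $O(1)$ rounds and $\mathrm{poly}(k)$ work per member, and operations compose concurrently. It therefore suffices to describe a protocol for $n$ honest nodes and to simulate what they open.

**Public linear maps.** The key agreement of [BBG23] replicates a secret across many committees by opening offsets between neighbors. The same masking idea, familiar from [Bea91], applies to any linear circuit.

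**Lemma 8.** *A public linear circuit with $O(n\log n)$ gates, fan-in and fan-out at most two, and arbitrary depth can be applied to stored values in $O(1)$ rounds and $\mathrm{poly}(k)$ work per node. The opened values are uniform and independent of the stored values.*

**Secret shifts.** The Walsh–Hadamard transform diagonalizes translations and has a linear circuit of size $O(B\log B)$. This gives the next lemma.

**Lemma 9.** *A shift layer of any width can be applied in $O(1)$ rounds and $\mathrm{poly}(k)$ work per node, revealing nothing about the messages or the shifts.*

**Block shuffles.** For block layers we use the bucket routing of Asharov et al. [ACN+20], with radix about $k$.

**Lemma 10.** *A block of $N\le n$ nodes can uniformly and secretly permute its messages, with statistical error $2^{-2\ell}$, in $O(1+\log N/\log k)$ rounds and $\mathrm{poly}(k)$ work per node.*

With $N=n$, this matches Theorem 4 up to a constant factor in the number of rounds, without a trusted controller.

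### 5.2 Cascade Protocol

> 1. Client $i$ submits the bits of $x_i$ to node $i$. Missing or malformed inputs are replaced by the default.
> 2. Node $i$ samples secret coins and computes $y_i=R(x_i)$.
> 3. The server samples the public permutations and tells each node its own part of them.
> 4. The nodes apply the cascade, using Lemmas 9 and 10.
> 5. The nodes open the resulting list.

Steps 4 and 5 form an arithmetic protocol among the nodes. Thus Theorems 1 and 4 separate amplification from shuffling within the same model.

## 6 Conclusion

With polylogarithmic communication, arithmetic shuffling takes $\Theta(\log n/\log\log n)$ rounds, and differential obliviousness saves at most a constant factor. For moderate $\epsilon_0$, the output of the shuffle model can nevertheless be produced in $O(\log\log n)$ rounds.

Our results are asymptotic, and the constants in the cascade are far from practical. The protocol also tolerates fewer corruptions than those of [BBG23]. Two questions remain.

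**Are $\log\log n$ rounds necessary for amplification?** For constant $\epsilon_0$ and hidden noise, our lower bounds do not exclude constantly many rounds.

**Can non-arithmetic protocols shuffle faster without computational assumptions?** Lemma 3 relies on formal derivatives. We do not know a substitute for arbitrary functions of short messages.

## A Proofs from Section 4

### A.1 Proof of Theorem 2

We may assume $n\ge m$. Let $\mu_i$ be the law of $R(x_i)$, restrict $Y$ to the common support of these laws, and put
$$\bar\mu=\frac1n\sum_i\mu_i,\qquad f_i=\mu_i/\bar\mu\le q.$$
The message vector $y$ has density $f(y)=\prod_if_i(y_i)$ with respect to $\bar\mu^{\otimes n}$. Let $\bar f$ be the average of $f$ over all permutations of its arguments.

Write $y=z\circ\alpha$, where $\alpha\in S_n$ is uniform and independent of $y$. Then $z$ has density $\bar f$. Given $z$, the permutation $\alpha$ has density
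$$w(\alpha)=f(z\circ\alpha)/\bar f(z)$$
with respect to the uniform measure on $S_n$. Norms of functions on $S_n$ refer to this measure.

Given its public permutation $U_t$, layer $t$ acts on densities by
$$(P_tw)(\alpha)=\mathbb E_{g\in G_t}\,w(\alpha U_t^{-1}gU_t).$$
This is an orthogonal projection, and it acts in the same way on functions of $y$. The ideal output is $z$ composed with a uniform permutation. So if there are $T$ layers, the distance in the theorem is at most
$$\tfrac12\,\mathbb E_{z,\mathbf U}\|P_T\cdots P_1w-1\|_1.\tag{2}$$

**The first block layer.** Define
$$w'=(P_1w)\cdot\mathbf 1[P_1w\le e^{5\eta n}],\qquad \beta=1-\|w'\|_1.$$
Then $\|w'\|_2^2\le e^{5\eta n}$. The truncation loses little mass.

**Lemma 11.** $\mathbb E\beta\le2^{-2\ell}$.

*Proof.* Let $\Gamma_{ii'}=\mathbb E_{\bar\mu}[f_if_{i'}]$. This matrix is positive semidefinite, its entries lie in $[0,q]$, and every row has average 1.

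Each block of the first layer is a uniform subset of its size. By Hoeffding's inequality for sampling without replacement, every row of $\Gamma$ has average at most $1+\eta$ on every block, except with probability
$$n^2\exp(-2\eta^2m/q^2)\le2^{-4\ell}.$$
Fix $U_1$ with this property. Writing $\Gamma_I$ for the principal submatrix on a block $I$, we have
$$\|P_1f\|_2^2=\langle f,P_1f\rangle=\prod_I\frac{\operatorname{per}\Gamma_I}{|I|!}.$$

Let $N=|I|$ and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Gamma_I/N$. The row sums give $0\le\lambda_h\le1+\eta$, and the trace gives $\sum_h\lambda_h\le q$. For a circular complex Gaussian vector $\xi$ with covariance $\Gamma_I$, Wick's formula and the AM–GM inequality give
$$\operatorname{per}\Gamma_I=\mathbb E\prod_i|\xi_i|^2\le\mathbb E\Big(\sum_h\lambda_hE_h\Big)^N,$$
where the $E_h$ are independent standard exponentials.

Apply $u^N/N!\le\tau^{-N}e^{\tau u}$ with $\tau=(1+\eta)^{-2}$, and then $-\log(1-u)\le u/(1-u)$. This yields
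$$\log\frac{\operatorname{per}\Gamma_I}{N!}\le 2\eta N-\sum_h\log(1-\tau\lambda_h)\le2\eta N+q/\eta.$$
There are at most $n/m$ blocks and $q\le m\eta^2$. Hence $\|P_1f\|_2^2\le e^{3\eta n}$.

Let $y'$ be the output of the first layer, which has density $P_1f$. Then
$$\mathbb E_z\beta=\Pr\big[(P_1f)(y')>e^{5\eta n}\bar f(y')\big].$$
By Markov's inequality, $(P_1f)(y')>e^{4\eta n}$ has probability at most $e^{-\eta n}$. Since $\bar f(y')=\bar f(z)$ and $z$ has density $\bar f$, the event $\bar f(y')<e^{-\eta n}$ also has probability at most $e^{-\eta n}$. Finally, $\eta n\ge m^{2/3}$ gives $e^{-\eta n}\le2^{-4\ell}$. Thus $\mathbb E\beta\le3\cdot2^{-4\ell}\le 2^{-2\ell}$. ∎

**Decomposition into levels.** We use standard facts about representations of $S_n$ [Dia88]. For a partition $\nu$ of $n$, let $V_\nu$ be the irreducible representation. Its dimension $d_\nu$ is the number of standard tableaux of shape $\nu$. The *level* of $\nu$ is $j=n-\nu_1$, and $\bar\nu$ is $\nu$ without its first row. We have
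$$d_\nu\le\binom nj d_{\bar\nu},\qquad\text{and}\qquad d_\nu\ge\binom{n-j}{j}d_{\bar\nu}\quad\text{if }j\le n/2.\tag{3}$$
For the first bound, a tableau is determined by its part below the first row. For the second, start the first row with $1,\dots,j$ and choose any $j$ of the other entries for the lower rows.

Let $w'_\nu$ be the projection of $w'$ on the $\nu$-isotypic component of $L^2(S_n)$. Each $P_t$ preserves these components. Its average over $U_t$ commutes with the action of $S_n$, so by Schur's lemma it acts on the $\nu$-component as the scalar
$$a_t(\nu)=\dim V_\nu^{G_t}/d_\nu\in[0,1].$$
Since $\|P_tv\|_2^2=\langle v,P_tv\rangle$ and the $U_t$ are independent,
$$\mathbb E_{U_2,\dots,U_T}\big\|P_T\cdots P_2w'-(1-\beta)\big\|_2^2=\sum_{\nu\ne(n)}\|w'_\nu\|_2^2\prod_{t\ge2}a_t(\nu).\tag{4}$$
In the next two lemmas, $j\ge1$ and $p=j/n$.

**Lemma 12.** *The sum of $\|w'_\nu\|_2^2$ over all $\nu$ of level $j$ is at most $(eq^2/p)^j$.*

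*Proof.* For a set $S$ of $j$ positions, let $\Pi_S$ be conditional expectation given $\alpha|_S$. Equivalently, $\Pi_S$ averages over the permutations fixing $S$ pointwise.

Exchanging two values of $\alpha$ changes $w$ by a factor of at most $q^2$. Any injection $S\to[n]$ can be turned into any other by at most $j$ exchanges of values, and these exchanges biject their extensions. So any two values of $\Pi_Sw$ have ratio at most $q^{2j}$. As $\Pi_Sw$ has mean 1, we get $\Pi_Sw\le q^{2j}$.

This holds for every $S$ of size $j$, so it also holds for translates of $w$. It therefore holds for their average $P_1w$, and for $w'\le P_1w$. In particular, $\|\Pi_Sw'\|_2^2\le q^{2j}$.

The operator $\sum_{|S|=j}\Pi_S$ is central and positive semidefinite. On $V_\nu$ it acts as the scalar $\binom nj\dim V_\nu^{S_{n-j}}/d_\nu$. If $\nu$ has level $j$, the branching rule gives $\dim V_\nu^{S_{n-j}}=d_{\bar\nu}$, so this scalar is at least 1 by (3). The required sum is thus at most
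$$\sum_{|S|=j}\|\Pi_Sw'\|_2^2\le\binom njq^{2j}\le(eq^2/p)^j.\qquad∎$$

**Lemma 13.** *Let $\nu$ have level $j$.*

1. *A block layer has $a(\nu)\le\exp(-p^2n/16)$.*
2. *A shift layer of width $B\ge2^{13}$ has $a(\nu)\le B^{-j/2}$, provided $p\le B^{-2}$.*

*Proof.* (1) The group contains $h=\lceil j/4\rceil$ disjoint transpositions. We bound the fraction of $V_\nu$ fixed by all of them, imposing one at a time.

For a partition $\kappa$ of $N$, Frobenius's formula bounds the normalized character of a transposition by
$$\sum_i\binom{\kappa_i}2\Big/\binom N2\le\kappa_1/N.$$
So the subspace of $V_\kappa$ fixed by one transposition has relative dimension at most $(1+\kappa_1/N)/2$. Under the permutations of the other $N-2$ points, this subspace is a sum of irreducibles whose diagrams lie inside $\kappa$.

Throughout the $h$ steps we have $\kappa_1\le n-j$ and $N\ge n-j/2$. Each step therefore retains at most a fraction $1-p/4$. Hence $a(\nu)\le(1-p/4)^{j/4}\le\exp(-p^2n/16)$.

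(2) By Pieri's rule, $V_\nu$ is contained in the representation induced from $\mathrm{triv}\otimes V_{\bar\nu}$ on $S_{n-j}\times S_j$. The character of this induced representation at $g$ is at most $d_{\bar\nu}$ times the number of $j$-sets fixed by $g$. Average over $G$ and apply Burnside's lemma to get
$$\dim V_\nu^G\le d_{\bar\nu}\,o_j,$$
where $o_j$ is the number of orbits of $G$ on $j$-sets. By (3), $a(\nu)\le o_j/\binom{n-j}j\le(2p)^jo_j$.

Every nonempty subset of a block has a translate containing $0$, and fewer than $B$ positions lie outside the blocks. So for all $u>0$,
$$o_ju^j\le\big(1+u(1+u)^{B-1}\big)^{n/B}(1+u)^B.$$
Take $u=pB\le1/B$. Then $(1+u)^B\le e$, and the right side is at most $e^{ej+1}$. Thus
$$a(\nu)\le(2e^{e+1}/B)^j\le(83/B)^j\le B^{-j/2}.\qquad∎$$

**Summing the levels.** By Lemma 13(1), applied to the second block layer, the levels with $p\ge p_0$ contribute at most
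$$e^{5\eta n}e^{-100\eta n/16}\le e^{-\eta n}\le2^{-4\ell}$$
to (4).

Now let $1/n\le p<p_0$. For large $C$ we have $p_0\le\min\{2^{-52},1/(eq^2)\}$, so Lemma 12 bounds the weight of this level by $p^{-2j}$. Let $B$ be the largest number of the form $2^{2^t}$ with $B\le p^{-1/2}$. Then
$$2^{13}\le p_0^{-1/4}<p^{-1/4}<B\le\sqrt n,$$
so the cascade has 24 layers of width $B$. By Lemma 13(2) they multiply the weight by at most $B^{-12j}\le p^{3j}$. What remains is at most $p^j\le2^{-j}$.

The levels with $4\ell\le j<p_0n$ therefore contribute at most $2\cdot2^{-4\ell}$. If $j<4\ell$, then $j\le\sqrt n$ because $n\ge m$, and so $p\le B_*^{-2}$. Also $B_*\ge2^{13}$ for large $C$. Step 3 of the cascade then supplies a further factor of at most $2^{-4\ell}$, and these levels contribute at most $2^{-4\ell}$ in total.

Altogether, (4) is at most $4\cdot2^{-4\ell}$. The discarded function $P_1w-w'$ is nonnegative with mass $\beta$. By the triangle inequality, Cauchy–Schwarz and Lemma 11, the quantity (2) is at most
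$$\tfrac12\big(2\cdot2^{-2\ell}+2\,\mathbb E\beta\big)\le2^{1-2\ell}\le2^{-\ell}.\qquad∎$$

### A.2 Proof of Lemma 3

Let $u,v\in\mathbb F^{nc}$ list the elements sent and received by the clients, padded with zeros. The view determines the round in which each is transmitted. Differentiate all polynomials formally and evaluate at the values occurring in the execution. The chain rule gives
$$du=D_0\,dy+D\,dv,\qquad dv=A\,du,\qquad dz=A'\,du.$$
Column $i$ of $D_0$ is supported on the $c$ coordinates of client $i$. The matrix $D$ is block diagonal, with one $c\times c$ block per client. The matrices $A$ and $A'$ are determined by $V$.

The matrix $DA$ links each sent element only to elements sent in strictly later rounds, so $(DA)^r=0$. By formal correctness, the permutation matrix of $\pi$ is
$$A'\sum_{t=0}^{r-1}(DA)^tD_0.$$
Hence $\mathbf 1[\pi(i)=a]=Q_{a,i}(D_0,D)$ for a polynomial $Q_{a,i}$ determined by $V$. It is a linear form in the $c$ entries of column $i$ of $D_0$, with coefficients of degree at most $r-1$ in the $nc^2$ entries of $D$.

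For each restriction $\phi=\pi|_S$ that occurs with view $V$, put $Q_\phi=\prod_{i\in S}Q_{\phi(i),i}$. At the Jacobians of an execution with view $V$ and restriction $\phi'$, this polynomial equals $\mathbf 1[\phi=\phi']$. The $Q_\phi$ are therefore linearly independent. They lie in a space of dimension
$$c^s\binom{nc^2+(r-1)s}{(r-1)s}\le c^s\Big(\frac{2enc^2}{s}\Big)^{(r-1)s}\le M(s)^s.$$
The entropy bound follows because $V$ determines $z$, and $y_i=z_{\pi(i)}$. ∎

### A.3 Proof of Theorem 4

Let $y$ be a uniform ordering of $n$ fixed distinct field elements. Fix $i$ and put $N=n-i+1$. For $t\ge0$, let $\Lambda_t(V,y_{<i})$ be the set of values whose posterior probability of being $y_i$ exceeds $e^{-t}$. It has at most $e^t$ elements.

Choose $J$ uniformly in $\{i,\dots,n\}$. Let $y'$ be $y$ with entries $i$ and $J$ exchanged, and let $V'$ be a view on input $y'$. Then $J$ is independent of $(y',V')$, while $y_{<i}=y'_{<i}$ and $y_i=y'_J$. Applying the DO condition for each fixed $(y,J)$ gives
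$$\Pr[y_i\in\Lambda_t(V,y_{<i})]\le e^\epsilon\Pr[y'_J\in\Lambda_t(V',y'_{<i})]+\delta\le e^{\epsilon+t}/N+\delta.$$
Therefore
$$H(y_i\mid V,y_{<i})=\int_0^\infty\Pr[y_i\notin\Lambda_t(V,y_{<i})]\,dt\ge(1-\delta)(\log N-\epsilon)-1.$$
Here we integrated up to $\log N-\epsilon$; the bound is trivial if that number is negative. Summing over $i$ and using $\log n!\ge n\log n-n$, we get
$$H(y\mid V)\ge n\big((1-\delta)(\log n-\epsilon)-2\big).$$
Lemma 3 with $s=n$ completes the proof. ∎

### A.4 Proof of Proposition 5

Use the bucket network in the proof of Lemma 10 (Appendix B) with $N=n$, and let the controller choose the tags. Let $b$ be the least power of two with $b^{2r-1}\ge n$. Arrange the network in $r$ steps, with groups of at most $b$ buckets in the first step and at most $b^2$ buckets in each later step. The last step also sorts each bucket. On a group of $K$ buckets, a step applies a $0/1$ matrix of side $12\ell K$ known to the controller.

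In round 1, each client multiplies its column of this matrix by its message, and sends the $O(\ell b)$ entries under fresh uniform masks. The server adds the vectors in each group.

In a later round, cut the matrix of a group into $\lfloor\sqrt K\rfloor^2\le K$ tiles of side $O(\ell b)$. There are at most $n$ buckets, so every tile can go to a different client. That client receives the relevant slice of the masked vector and removes the masks. It multiplies the slice by its tile and returns the result under fresh masks. The server adds the results.

Finally the controller gives the server the map that removes the accumulated masks and the empty slots. Apart from the output and the bucket loads, the server sees only uniform masking. The cost is $O(r\ell b)$, and the error is that of Lemma 10. ∎

### A.5 Proof of Theorem 6

Let $\theta=\tanh(\epsilon_0/2)$. An input is a vector $x\in\{\pm1\}^{n^3}$. The randomizer picks a uniform coordinate $u$ and outputs $(u,b)$, where $b=x(u)$ with probability $(1+\theta)/2$ and $b=-x(u)$ otherwise. It is $\epsilon_0$-LDP.

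Draw all inputs independently and uniformly. The messages are then independent and uniform. By Lemma 3 and the chain rule, there is an $i\le s$ such that $\mathcal O=(V,y_{<i})$ satisfies
$$H(y_i\mid \mathcal O)\le\log M(s).$$
Let $\varphi$ be the posterior law of $y_i$ given $\mathcal O$. Since $\|\varphi\|_2\ge e^{-H(\varphi)/2}$ in the Euclidean norm, Jensen's inequality gives $\mathbb E\|\varphi\|_2\ge M(s)^{-1/2}$.

Put $\psi(u)=\varphi(u,1)-\varphi(u,-1)$. The posterior is supported on the $n$ output messages, so $n^{-1/2}\le\|\varphi\|_2\le1$. Except with probability $1/(2n)$, these messages have distinct coordinates $u$, and then $\|\psi\|_2=\|\varphi\|_2$. Thus
$$\mathbb E\|\psi\|_2\ge\mathbb E\|\varphi\|_2-\frac1{2n}\ge\frac1{2\sqrt{M(s)}}.$$

The observation $\mathcal O$ depends on $x_i$ only through $y_i$. So its law given $x_i=x$ has density
$$1+\theta\sum_u\psi(u)x(u)$$
relative to its unconditional law. The total variation distance between its laws given $x_i=x$ and $x_i=-x$ is therefore $\theta\,\mathbb E_{\mathcal O}|\sum_u\psi(u)x(u)|$. By Khintchine's inequality, the average of this over $x$ is at least
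$$\frac\theta{\sqrt2}\,\mathbb E\|\psi\|_2\ge\frac{\theta}{3\sqrt{M(s)}}.$$
By convexity, some fixed pair of neighboring inputs attains at least this distance. An $(\epsilon,\delta)$ guarantee bounds it by $\epsilon+\delta$. ∎

### A.6 Proof of Theorem 7

Take independent uniform inputs in $[d]$. Since $H(x_i\mid y_i)\le\log2+\frac12\log d$, Lemma 3 gives
$$H(x\mid V)\le H(y\mid V)+H(x\mid y)\le n\big(\log M(n)+\log2+\tfrac12\log d\big).$$
The simulated view $V'$ depends on $x$ only through the histogram of the messages. This histogram has at most $\binom{n+d-1}{n}\le4^n$ values, so
$$H(x\mid V')\ge n(\log d-2\log2).$$

Couple $(x,V)$ and $(x,V')$ so that they differ with probability at most $1/4$. Conditioning on whether they differ gives
$$H(x\mid V')\le H(x\mid V)+\log2+\tfrac n4\log d.$$
Together these inequalities imply $\log M(n)\ge\frac14\log d-4\log2$. ∎

## B Proofs for Section 5

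**Proof of Lemma 8.** Assign $O(\log n)$ gates to each node, counting inputs as gates. Each gate $g$ receives an independent secret uniform mask $\rho_g$. An input gate opens $\mathrm{val}(g)+\rho_g$. A gate computing $g=ag'+bg''$ fetches the masks of its two predecessors and opens
$$\rho_g-a\rho_{g'}-b\rho_{g''}.$$
All gates do this at once. The server computes $\mathrm{val}(g)+\rho_g$ for every $g$ in topological order. It returns these values to the output gates, which subtract their masks.

The opened vector is in public bijection with $(\mathrm{val}(g)+\rho_g)_g$. The latter is uniform for every input. ∎

**Proof of Lemma 9.** A public permutation is applied by passing each message directly to its new node.

Consider a block of width $B=2^b$, and let $\mathsf H$ be the matrix $\big((-1)^{\langle a,\xi\rangle}\big)_{a,\xi\in\{0,1\}^b}$. The field has odd characteristic, and translation by $v$ is the linear map
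$$B^{-1}\,\mathsf H\,\operatorname{diag}\big((-1)^{\langle v,\xi\rangle}\big)_\xi\,\mathsf H.$$
One node of the block samples $v$. Each of the $b$ signs $(-1)^{v_h}$ is copied to all $B$ nodes along a binary tree. These trees form a linear circuit of size $O(B\log B)$, so Lemma 8 applies. The node indexed by $\xi$ computes $(-1)^{\langle v,\xi\rangle}$ as a product of at most $b$ signs.

The nodes then apply $\mathsf H$, multiply locally by these products, and apply $B^{-1}\mathsf H$. Both transforms use Lemma 8 with the fast Walsh–Hadamard circuit. All blocks together use $O(n\log n)$ gates, and only uniform values are opened. ∎

**Proof of Lemma 10.** Let $W$ be the largest power of two not exceeding $N$. Create $W$ buckets on distinct nodes, with binary addresses and $12\ell$ slots each. Place at most two messages in each bucket, and fill the other slots with dummies. Give each message an independent secret tag of $5\ell$ bits. Its destination is the bucket named by the first $\log_2W$ bits of the tag.

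Each step corrects the next $\lfloor\log_2k\rfloor$ address bits, or all remaining bits if there are fewer. The at most $k$ buckets that agree outside those bits are passed to one of their nodes. That node computes from the tags and dummy flags the $0/1$ matrix that redistributes the real entries. It applies the matrix and returns full padded buckets. This requires only comparisons and counting on $O(k\ell)$ entries, which have formulas of size $\mathrm{poly}(k)$.

After $O(1+\log N/\log k)$ steps, each node sorts its bucket by tag, with dummies last, and opens its number of real entries. The server uses these counts to assign the real entries, in order, to the $N$ nodes.

Ignoring capacities, after $t$ address bits have been corrected a bucket can receive at most $2\cdot2^t$ messages. Each arrives independently with probability $2^{-t}$. It therefore overflows with probability at most
$$2^{12\ell}/(12\ell)!\le2^{-12\ell}.$$
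Some two tags coincide with probability at most $N^22^{-5\ell}$. A union bound over buckets and steps gives total failure probability at most $2^{-2\ell}$.

Without overflow, the procedure sorts by tag. Conditional on distinct tags, the sorting permutation is uniform and independent of the set of tags. The opened counts depend only on that set, and the traffic depends only on the counts. ∎

**Proof of Theorem 1.** Except with probability $2^{-\ell}$, all committees have fewer than a third of their members corrupted. We may then work with incorruptible nodes. The corrupted clients only choose their inputs, independently of the honest inputs and before the cascade's public permutations are drawn.

The simulator submits these inputs to $\mathcal F_R$. It samples the public permutations, uniform values for the openings of Lemma 8, and bucket counts from fresh tags. It presents the output of $\mathcal F_R$ as the final opening.

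There are at most two block layers, each with at most $n$ blocks. By Lemmas 9 and 10, up to an error of $2n\cdot2^{-2\ell}\le2\cdot2^{-\ell}$, the real intermediate openings have the simulated distribution and are independent of the messages and of the secret permutations. By Theorem 2, the public permutations and the final opening are jointly within $2^{-\ell}$ of their simulated distribution. The total error is at most $4\cdot2^{-\ell}\le2^{-\sigma}$.

Evaluating $R$ takes $O(1)$ rounds. The block layers take $O(1+\log m/\log k)=O(1+\epsilon_0/\log k)$ rounds. There are $O(1+\log(\log n/\log k)+\sigma/\log n)$ shift layers, each taking $O(1)$ rounds. Every node does $\mathrm{poly}(k)$ work in total, and every client belongs to $O(\ell)$ committees. ∎
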